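# How Far Must an Edge Reach? The Range-Heterogeneity Law of Client-Edge Association and a Vector-Valued Leighton–Shor Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning benefits when the clients of each edge node jointly reproduce the global label distribution. However, an edge node can only recruit clients within its communication range. We determine how much balance a given range buys, for $M$ edge nodes on a planar grid and clients that hold $s$ random classes out of $K$. With order $uK$ clients in range, the least average Jensen–Shannon divergence is $\exp(-\Theta(\min\{u,(su)^{2/3}\}))$, as long as the exponent lies between the orders $\ln K$ and $\ln M$. It falls to zero when the number of clients in range reaches order $K\ln M+(K/s)\ln^{3/2}M$. These results allow clients to be shared between edge nodes. For moderate $K$, the decay law also holds without sharing. The main tool is a vector-valued Leighton–Shor theorem: $d$-dimensional white noise on an $L\times L$ grid can be routed with Euclidean congestion $\Theta(\sqrt{d\ln L}+\ln^{3/4}L)$, and no less.

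**Index Terms**—Federated learning, client-edge association, label skew, random matching.

## 1 Introduction

Hierarchical federated learning (FL) aggregates client models at edge nodes before sending them to the cloud [2]. The assignment of clients to edge nodes decides which data each edge model sees. In HiFlash [1], Wu et al. observe that training improves markedly under an *Edge-IID* association, in which every edge node has the global label distribution. Their association heuristic weighs response latency against the Jensen–Shannon (JS) divergence from that distribution. An edge node may thus pass over a nearby client for a distant one with more useful labels.

This raises a question that is independent of the heuristic. *Given a communication range, and hence a latency budget, how small can the JS divergence be made, and when is Edge-IID possible?*

Two difficulties arise. First, the edge nodes compete for clients. A node that repairs its own distribution passes its imbalance to a neighbor, so imbalances must be routed across every spatial scale. For a single scalar quantity, the Leighton–Shor theorem [3] gives the congestion of such routing on an $L\times L$ grid as $\ln^{3/4}L$.

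Second, a client carries several classes at once, so the imbalance is a vector whose coordinates share the same capacity. In dimension $d$, routing each coordinate separately gives congestion $O(\sqrt d\,\ln^{3/4}L)$. The electrical flow gives $O(\sqrt{d\ln L}+\ln L)$. At $d=\sqrt{\ln L}$ both bounds have order $\ln L$. We show that the true order there is still $\ln^{3/4}L$.

The contributions are the following.

- We determine the optimal congestion in every dimension, up to absolute constants (Theorem 1). The proof makes the fine-scale flow orthogonal to the coarse-scale flow, apart from four coordinates.
- We determine the range-heterogeneity trade-off and the Edge-IID threshold for all $1\le s\le K/2$ when clients may be shared (Theorems 2 and 3, Corollary 1).
- We prove the same trade-off when each client joins exactly one edge node, as in [1], under a restriction on $K$ (Theorem 4).

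Section 2 collects preliminaries and Section 3 defines the problem. Section 4 proves the routing theorem, which Section 5 applies to association. Section 6 discusses related work and Section 7 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms.

### 2.1 Flows on the Grid

Let $\Lambda_n=\{1,\dots,2^n\}^2$ with $n\ge1$. Neighboring sites are joined by *links*, oriented rightwards or upwards. A flow $J$ assigns a vector in $\mathbb R^d$ to each link, and $\operatorname{div}J$ is outflow minus inflow. For a field $\xi:\Lambda_n\to\mathbb R^d$ with average $\bar\xi$, the *congestion* is

$$\Phi(\xi)=\min\Big\{\max_e|J_e|:\operatorname{div}J=\xi-\bar\xi\Big\}=\max\Big\{\langle\xi-\bar\xi,f\rangle:\sum_e|\nabla_ef|\le1\Big\}.\tag{1}$$

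The equality is convex duality, and $\Phi$ is a seminorm.

Let $\Psi(\xi)$ be the maximum of $\langle\xi,f\rangle$ over all $f:\mathbb Z^2\to\mathbb R^d$ that vanish off $\Lambda_n$ and satisfy $\sum_e|\nabla_ef|\le1$, where the sum is over all links of $\mathbb Z^2$. Summing differences along rows shows that such an $f$ has $|f_x|\le1$ and $\sum_x|f_x|\le2^n$.

For $A\subseteq\Lambda_n$, let $\partial A$ be the set of links of $\mathbb Z^2$ with exactly one end in $A$. Let $\partial_0A$ consist of those that lie inside $\Lambda_n$. When $d=1$, decomposing $f$ into level sets gives

$$\Phi(\xi)=\max_{0<|A|\le 4^n/2}\frac{|\sum_{x\in A}(\xi_x-\bar\xi)|}{|\partial_0A|},\qquad \Psi(\xi)=\max_{A\ne\emptyset}\frac{|\sum_{x\in A}\xi_x|}{|\partial A|}.\tag{2}$$

This reduction to sets is not available for $d>1$. Throughout, $G$ denotes a field of independent standard Gaussian vectors.

**Fact 1** (Leighton–Shor theorem, Gaussian form [4]; see also [3], [5]). *For $d=1$, we have $cn^{3/4}\le\mathbb E\Psi(G)\le Cn^{3/4}$.*

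The statement in [4] concerns connected sets. This makes no difference, because $|\partial A|$ is additive over components. By (T1) below, fixing the sign of the sum or one site of $A$ changes the expectation by at most $C\sqrt n$.

### 2.2 Standard Inequalities

The JS divergence, measured in bits, satisfies

$$\tfrac18|P-P'|_1^2\le JS(P\|P')\le\tfrac12|P-P'|_1\tag{3}$$

by Pinsker's inequality and [6]. Besides symmetrization and the contraction principle [7], we use the following tools.

- **(T1) Gaussian concentration** [7]. A 1-Lipschitz function $Z$ of a standard Gaussian vector has $\mathbb P(|Z-\mathbb EZ|>x)\le2e^{-x^2/2}$. Hence, for $\alpha\ge1$, the maximum of $T$ such nonnegative variables with means at most $\mu$ has $L^\alpha$ norm at most $\mu+C\sqrt{\alpha+\ln T}$.
- **(T2) Talagrand's inequality** [7]. Let $Z=\sup_g\sum_{i\le T}(\mathbb Eg(w_i)-g(w_i))$, where the $w_i$ are i.i.d., $|g|\le\beta$ and $\operatorname{Var}g(w_i)\le\sigma^2$. Then $Z\le2\mathbb EZ+C(\sigma\sqrt{Tx}+\beta x)$ with probability at least $1-e^{-x}$.
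- **(T3) Matrix Chernoff bound** [8]. Let $v_k\in\mathbb R^K$ be independent, with $|v_k|^2\le s$ and $\sum_k\mathbb Ev_kv_k^\top\preceq\mu I$. Then $\mathbb P(\|\sum_kv_kv_k^\top\|_{\rm op}\ge x)\le K2^{-x/s}$ for $x\ge2e\mu$.
- **(T4) $L^1$ Berry–Esseen bound** [9]. A centered binomial variable can be coupled to a centered Gaussian of equal variance with expected absolute difference at most $C$.

## 3 Problem Definition

**Assumption 1** (Network). The square $[0,L]^2$, with $L=2^n$, is divided into $M=L^2$ unit cells. Each cell has an edge node at its center and contains $q\ge1$ clients at arbitrary fixed positions. A client can reach the edge nodes within distance $r\ge3$. We write $N=qM$.

**Assumption 2** (Non-IID($s$) labels). All clients have equally many samples. The samples of client $k$ are divided equally among a set $S_k$ of $s$ classes out of $K$, where $1\le s\le K/2$. The sets $S_k$ are independent and uniformly distributed.

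The experiments of [1] use Non-IID(1) and Non-IID(2). Client $k$ has label distribution $LD_k=\mathbf 1_{S_k}/s$. The global distribution is $\overline{LD}=N^{-1}\sum_kLD_k$, and $U$ denotes the uniform distribution.

**Definition 1** (Association). An association is an array $x_{km}\ge0$ with $\sum_mx_{km}=1$ that vanishes unless client $k$ can reach node $m$. It may depend on all the labels. It is *unshared* if every $x_{km}$ is 0 or 1. Node $m$ has load $N_m=\sum_kx_{km}$ and, if $N_m>0$, label distribution $LD^m=N_m^{-1}\sum_kx_{km}LD_k$. Put

$$JS^*=\min_x\sum_m\frac{N_m}{N}\,JS(LD^m\|\overline{LD}).$$

Let $JS^*_{\rm un}\ge JS^*$ be the minimum over unshared associations. An *Edge-IID* association is one with value zero.

A shared client contributes to several edge nodes, as in FL with overlapping coverage [10], [11]. It gives each of them the same mixture of classes. Table 1 lists the remaining notation.

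**Table 1. Key notation.**

| Symbol | Meaning |
|---|---|
| $p=s/K$ | probability that a client holds a given class |
| $u=qr^2/K$ | clients in range divided by $K$, up to a constant |
| $h=\min\{u,(su)^{2/3}\}$ | exponent of the trade-off |
| $H$ | vectors in $\mathbb R^K$ with coordinate sum zero |
| $v_k=\mathbf 1_{S_k}-p\mathbf 1\in H$ | label surplus of client $k$ |

The vector $v_k$ is centered and $|v_k|^2=s(1-p)$. Its covariance on $H$ is $\sigma^2I$, where $\sigma^2=s(1-p)/(K-1)\le p$. Consequently, the average label distribution $P$ of any $T$ fixed clients satisfies

$$\mathbb E|P-U|_1^2\le K/T.\tag{4}$$

## 4 Routing a Vector-Valued Imbalance

### 4.1 Basic Estimates

**Lemma 1.** *In every dimension, $\Phi(\xi)\le(\sum_x|\xi_x|^2)^{1/2}$, so $\Phi$ is 1-Lipschitz. For $d=1$, we have $\mathbb E\Phi(G)\le Cn^{3/4}$.*

**Lemma 2.** *Let $\xi_x\in\mathbb R^d$, $x\in\Lambda_n$, be independent and centered, with identity covariance and $\mathbb E|\xi_x|^4\le3d^2$. Then $\Psi(\xi)\ge c\sqrt{dn}$ with probability at least $1/20$.*

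*Proof.* See Appendix A. ∎

### 4.2 Orthogonal Routing

Write $n=n_1+n_2$ and $B=2^{n_2}$. Divide $\Lambda_n$ into $B\times B$ blocks indexed by $z\in\Lambda_{n_1}$. Let $\xi^z$ be the restriction of $\xi$ to block $z$, with average $\bar\xi^z$. Define the coarse field by $\eta_z=B\bar\xi^z$.

Among the optimal flows for $\eta$, take the one with the least sum of squares. Let $P_z$ be the orthogonal projection of $\mathbb R^d$ onto the span of its values on the links at $z$. Then $P_z$ depends only on $\eta$ and has rank at most four.

**Lemma 3.** *Every field satisfies*

$$\Phi(\xi)\le\Big(\Phi(\eta)^2+\max_z\Phi(\xi^z)^2\Big)^{1/2}+\max_z\Phi(P_z\xi^z).$$

*Proof.* Let $J_W,J_E,J_S,J_N$ be the coarse flow on the west, east, south and north links at $z$, with value zero on a missing link. In each row of block $z$, number the horizontal links $i=0,\dots,B$, so that link $0$ enters the block and link $B$ leaves it. Give link $i$ the value $(1-i/B)J_W+(i/B)J_E$. Treat the columns in the same way.

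Adjacent blocks agree on their common links, so this defines a flow $J^0$ with $|J^0_e|\le\Phi(\eta)$. At each site of block $z$,

$$\operatorname{div}J^0=(J_E-J_W+J_N-J_S)/B=\bar\xi^z-\bar\xi.$$

Inside block $z$ we add two flows. The first, $J^1$, is $I-P_z$ applied to an optimal flow for $\xi^z$. The second, $J^2$, is an optimal flow for $P_z\xi^z$. Their divergences sum to $\xi^z-\bar\xi^z$, so $J^0+J^1+J^2$ is admissible in (1).

Within the block, $J^0$ takes values in the range of $P_z$ and is therefore orthogonal to $J^1$. Hence $|J^0_e+J^1_e|^2\le\Phi(\eta)^2+\Phi(\xi^z)^2$. Adding $|J^2_e|$ proves the claim. ∎

**Theorem 1** (Vector-valued Leighton–Shor theorem). *For all $n,d\ge1$, the standard Gaussian field $G:\Lambda_n\to\mathbb R^d$ satisfies*

$$c\big(\sqrt{dn}+n^{3/4}\big)\le\mathbb E\Phi(G)\le2\sqrt{dn}+Cn^{3/4}.$$

*Proof.* Let $R_n$ be the $L^2$ norm of $\Phi(G)$, and apply Lemma 3 to $\xi=G$. The field $\eta$ is standard Gaussian, so $\Phi(\eta)$ has $L^2$ norm $R_{n_1}$. By Lemma 1 and (T1), $\max_z\Phi(\xi^z)$ has $L^2$ norm at most $R_{n_2}+C\sqrt{n_1}$.

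The centered fields $\xi^z-\bar\xi^z$ are independent of $\eta$, and $\Phi$ ignores constants. Given $\eta$, the variable $\Phi(P_z\xi^z)$ therefore has the law of the congestion of a standard Gaussian field of dimension at most four. Its mean is at most $Cn_2^{3/4}$, by Lemma 1 and subadditivity. By (T1), its maximum over $z$ has $L^2$ norm at most $Cn_2^{3/4}+C\sqrt{n_1}$. Thus, with $C_1$ independent of $d$,

$$R_n\le\big(R_{n_1}^2+R_{n_2}^2\big)^{1/2}+C_1n^{3/4}.\tag{5}$$

We claim that $R_n\le\sqrt n\,(2\sqrt d+C_2n^{1/4})$, where $C_2=C_1/(1-(2/3)^{1/4})$. Lemma 1 gives $R_1\le2\sqrt d$. For $n\ge2$, take $n_1=\lfloor n/2\rfloor$, so that $n_1,n_2\le2n/3$. Induction and (5) give

$$R_n\le\sqrt n\,\big(2\sqrt d+C_2(2n/3)^{1/4}+C_1n^{1/4}\big),$$

which is the claim.

For the lower bound, Lemma 2 and Fact 1 applied to one coordinate give $\mathbb E\Psi(G)\ge c(\sqrt{dn}+n^{3/4})$. Also $\Psi(G)\le\Phi(G)+2^n|\bar G|$, and $\mathbb E\,2^n|\bar G|\le\sqrt d$. Finally, $\Phi(G)\ge|G_x-\bar G|/4$ at any site $x$, so $\sqrt d\le C\,\mathbb E\Phi(G)$. Hence $\mathbb E\Psi(G)\le C\,\mathbb E\Phi(G)$. ∎

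**Remark 1** (Free dimensions). Up to order $\sqrt{\ln L}$ independent commodities can be routed together, with Euclidean congestion within a constant factor of that of one commodity.

## 5 The Range-Heterogeneity Trade-off

### 5.1 Association by Local Exchanges

Let $2^j$ be the largest power of two not exceeding $\min\{r/3,L\}$. If $2^j=L$, every client can be shared evenly among all nodes, and $JS^*=0$.

Otherwise, group the cells into squares of side $2^j$, called *hubs*. Each hub contains $Q=4^jq\ge qr^2/36$ clients. A client can reach every node of its own hub and of the four adjacent hubs. It therefore suffices to assign clients to hubs, and then divide each assigned share evenly among the nodes of the hub.

Fix a large absolute constant $C_0$, and set $t=h/(72C_0)$ and $b=\min\{\lfloor t\rfloor,n-j\}$. The definition of $h$ gives

$$Q\ge C_0\big(Kt+t^{3/2}/p\big),\qquad Y:=\sqrt{pQ}\,\big(\sqrt{st}+t^{3/4}\big)\le\frac{2pQ}{\sqrt{C_0}}.\tag{6}$$

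We assume $t\ge\max\{1,\ln K\}$, which holds when $h\ge C\ln K$.

Group the hubs into *districts*, each a copy of $\Lambda_b$. Let $\xi_z$ be the sum of $v_k$ over the clients of hub $z$. For each link from $z$ to $z'$ in a district, fix $Q'=\lfloor Q/8\rfloor$ *main pairs* and $Q'$ *reserve pairs* $(k,k')$, with $k$ in $z$ and $k'$ in $z'$. Choose them independently of the labels, using no client twice. The reserve pairs are needed only for Theorem 4.

Exchanging a fraction $\tau\in[0,1]$ of the two clients in a pair preserves both loads. It moves the surplus $\tau w$ from $z$ to $z'$, where $w=v_k-v_{k'}$. The capacity of a link is described by the norm

$$\|y\|=\max\{|y|_\infty,\sqrt p\,|y|\},\qquad y\in H.$$

**Lemma 4** (Capacity). *Let $C_0$ be large enough. For a given link, the following holds with probability at least $1-e^{-4t}$. Every $y\in H$ with $\|y\|\le pQ/256$ equals $\sum_i\tau_iw_i$ for some $\tau_i\in[0,1]$, where the sum is over the main pairs.*

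**Lemma 5** (Demand). *With probability at least $1-Ke^{-4t}$, a given district has an $H$-valued flow with $\operatorname{div}J=\xi-\bar\xi$ and $\max_e\|J_e\|\le CY$. Here $C$ does not depend on $C_0$.*

*Proof.* See Appendix B. ∎

**Theorem 2** (Achievability). *If $h\ge C\ln K$, then $\mathbb E\,JS^*\le e^{-ch}$. If $h\ge C\ln(KM)$, then an Edge-IID association exists with probability at least $1-1/M$. Both bounds are attained with all loads equal to $q$.*

*Proof.* By (6), we can choose $C_0$ so that the bound $CY$ of Lemma 5 is at most $pQ/256$. A district has at most $2\cdot4^t$ links. The conclusions of both lemmas therefore hold throughout it, except with probability $(e^t+2\cdot4^t)e^{-4t}\le e^{-t}$.

When they hold, realize $J$ by exchanges. Every hub then has load $Q$ and surplus $\bar\xi$, so it has the average label distribution of the district. When they fail, make no exchanges in that district.

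If $b=n-j$, there is a single district, and $JS^*=0$ with probability at least $1-e^{-t}$. This case occurs whenever $t\ge\ln M$. If $b=\lfloor t\rfloor$, then (3), (4) and $Q\ge K$ give

$$\mathbb E\,JS^*\le e^{-t}+\sqrt{K/(4^bQ)}\le3\cdot2^{-t}.\qquad∎$$

### 5.2 Optimality

**Theorem 3** (Converse). *If $h+\ln K\le c\ln M$, then with probability at least $1-M^{-1/2}$,*

$$JS^*\ge e^{-C(h+\ln K)}.$$

*Proof.* See Appendix C. ∎

The converse allows arbitrary loads, including idle nodes. The inequality $h\ge x$ is equivalent to $u\ge\max\{x,x^{3/2}/s\}$, so the two theorems locate the threshold.

**Corollary 1** (Edge-IID threshold). *Let $K\le M^c$ and*

$$T^*=K\ln M+\frac Ks\,\ln^{3/2}M.$$

*An Edge-IID association exists with probability at least $1-1/M$ if $qr^2\ge CT^*$, and with probability at most $M^{-1/2}$ if $qr^2\le cT^*$.*

### 5.3 Association Without Sharing

Rounding the shares would leave errors much larger than $e^{-ch}$. We use the reserve pairs to cancel these errors exactly.

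**Theorem 4.** *If $K$ divides $q$ and $CK^{5/3}\ln K\le h\le c\ln M$, then*

$$e^{-Ch}\le\mathbb E\,JS^*_{\rm un}\le e^{-ch}.$$

*Proof.* See Appendix D. ∎

**Remark 2** (Two regimes). Within the range of the theorems, the divergence decays as $\exp(-\Theta(qr^2/K))$ while $u\le s^2$. Beyond that point the exponent grows only as $r^{4/3}$. For large $K$ and $s$ of order $K$, Theorem 4 covers both sides of this transition.

**Remark 3** (Classes per client). The threshold falls in proportion to $1/s$ until $s$ reaches order $\sqrt{\ln M}$. Further classes per client, up to $K/2$, change it only by a constant factor.

**Remark 4** (Amount of sharing). The associations with prescribed label totals at every node form a polytope with $N+KM$ equality constraints. At a vertex, at most $KM$ clients are shared. For bounded $r$, above the threshold, this is a fraction $O(1/\ln M)$ of all clients.

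**Remark 5** (Edge-cloud divergence). Suppose that each client's loss is the $LD_k$-weighted mixture of fixed per-class losses. Under an Edge-IID association, every edge objective then equals the global objective. The edge-cloud divergence $\Delta$ of [1] is therefore zero.

## 6 Related Work

### 6.1 Client-Edge Association

Luo et al. [12] optimize association for delay and energy. Mhaisen et al. [13] relate model divergence to the class distributions at the edge nodes and optimize the assignment accordingly. HiFlash [1] combines latency with JS divergence, and its geometric description of that trade-off is the source of our question. Wang et al. [14] analyze random grouping without range constraints, under which the heterogeneity between groups decays inversely with group size. To our knowledge, the optimal dependence on range had not been determined.

### 6.2 Planar Random Matching

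Ajtai, Komlós and Tusnády [15] found the $\sqrt{\ln L}$ law for average matching distance, using a dyadic construction. Lemma 2 follows the Green-function approach to that law [16]. The $\ln^{3/4}L$ law for the largest distance is due to Leighton and Shor [3], with a chaining proof in [5]. Ding and Wirth [4] give the Gaussian form that we use. Recent work [17], [18] studies a geometrically linearized model in greater detail.

These results concern a scalar imbalance, and we know of no earlier sharp bound for (1) in growing dimension. The interpolation in Lemma 3 is the usual Raviart–Thomas one, and taking steps orthogonal to the current position is a familiar device in vector balancing. The new step is to combine them with the scalar theorem in the recursion (5), whose error term does not depend on $d$.

### 6.3 Exact Rounding

Appendix D follows the absorption method of combinatorics, in which small correcting structures are set aside in advance. It also uses the classical counting bound for sets with distinct subset sums. Related results on random subset sums and random discrepancy appear in [19], [20].

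## 7 Conclusion

We determined how the best achievable label heterogeneity of edge nodes depends on communication range, and when it vanishes. The result rests on a sharp vector-valued form of the Leighton–Shor theorem. The constants are not optimized, so the results describe scaling and do not give numerical thresholds for small networks. We do not know whether Theorem 4 extends to all $h\ge C\ln K$, or whether the heuristic of [1] attains the optimal law.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Let $L=2^n$ and $0<|A|\le L^2/2$. Call a row or column *full* if it lies in $A$, and *mixed* if it meets both $A$ and its complement. There are at most $|\partial_0A|$ mixed lines.

At most $L/2$ rows and at most $L/2$ columns are full. If some row is full, every column that is not full is mixed. So there are no more full rows than mixed columns, and likewise no more full columns than mixed rows. Hence at most $2|\partial_0A|$ lines meet $A$, which gives

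$$|A|\le|\partial_0A|^2,\qquad|\partial A|\le5|\partial_0A|.$$

For $d=1$, formula (2) now yields $\Phi(\xi)\le|\xi|$ and $\Phi(\xi)\le5\Psi(\xi)+L|\bar\xi|$. The second bound and Fact 1 prove the claim about the mean.

By duality, the first bound says that $|f-\bar f|\le\sum_e|\nabla_ef|$ for scalar $f$. For vector-valued $f$, apply this to $x\mapsto\langle g,f_x\rangle$, with $g$ standard Gaussian, and take expectations. The right side becomes $\sqrt{2/\pi}\sum_e|\nabla_ef|$. The left side is at least $\sqrt{2/\pi}\,(\sum_x|f_x-\bar f|^2)^{1/2}$, by the singular value decomposition and concavity of the square root. The inequality therefore holds in every dimension, and (1) completes the proof. ∎

**Lemma 2.** Let $\Gamma$ be the inverse of the Dirichlet Laplacian on $\Lambda_n$. Put $f=\Gamma\xi$ and $\mathcal E=\langle\xi,f\rangle=\sum_e|\nabla_ef|^2$. At most $4L^2$ links meet $\Lambda_n$, so Cauchy–Schwarz gives $\Psi(\xi)\ge\sqrt{\mathcal E}/(2L)$.

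The Laplacian eigenvalue with index $(i,i')\in\{1,\dots,L\}^2$ is at most $\pi^2(i^2+i'^2)/L^2$. Thus $\mathbb E\mathcal E=d\operatorname{tr}\Gamma\ge cdL^2n$. By independence,

$$\mathbb E\mathcal E^2=\mathbb E\Big(\sum_x\Gamma_{xx}|\xi_x|^2\Big)^2+2d\sum_{x\ne y}\Gamma_{xy}^2\le5(d\operatorname{tr}\Gamma)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(\mathcal E\ge\mathbb E\mathcal E/2)\ge1/20$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

**Lemma 4.** Let $\|\cdot\|_*$ be the dual norm on $H$. Since $\|y\|\le|y|$, we have $|\theta|\le\|\theta\|_*$. We first show that, for independent class sets $S,S'$ and $w=\mathbf 1_S-\mathbf 1_{S'}$,

$$\mathbb E\langle w,\theta\rangle_+\ge\tfrac p8\|\theta\|_*.\tag{7}$$

Generate $S$ by drawing distinct classes $a_1,a_1',\dots,a_s,a_s'$ uniformly and choosing one from each pair with a fair coin. Put $\delta_i=\theta_{a_i}-\theta_{a_i'}$. Given everything but the coins, $\langle w,\theta\rangle$ is a constant plus $\frac12\sum_i\pm\delta_i$. Khintchine's inequality gives $\mathbb E|\langle w,\theta\rangle|\ge\mathbb E|\delta|/\sqrt8$.

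Choose $y\in H$ with $\|y\|=1$ and $\langle\theta,y\rangle=\|\theta\|_*$. Put $\gamma_i=y_{a_i}-y_{a_i'}$, so that $\mathbb E\delta_i\gamma_i=2\|\theta\|_*/(K-1)$. Since $|y|_\infty\le1$, $|y|^2\le K/s$ and $2s\le K$,

$$\mathbb E\big[|\gamma|^2\mid a_i,a_i'\big]\le4+\frac{4(s-1)|y|^2}{K-2}\le8,$$

where the fraction is absent if $s=1$. By Cauchy–Schwarz and the conditional Jensen inequality, with $0/0=0$,

$$\mathbb E|\delta|\ge\sum_i\mathbb E\frac{|\delta_i\gamma_i|}{|\gamma|}\ge\frac1{\sqrt8}\sum_i\mathbb E|\delta_i\gamma_i|\ge\frac{2p}{\sqrt8}\|\theta\|_*.$$

As $w$ is symmetric, (7) follows.

Now let

$$Z=\sup_{\|\theta\|_*\le1}\sum_{i\le Q'}\big(\mathbb E\langle w_i,\theta\rangle_+-\langle w_i,\theta\rangle_+\big).$$

Symmetrization and contraction give $\mathbb EZ\le2\mathbb E\|\sum_iw_i\|$. Bound the Euclidean part of this norm by its second moment, and the maximum part by Bernstein's inequality. Since $pK\ge1$ and $\ln K\le t$,

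$$\mathbb EZ\le C\big(\sqrt{psQ'}+\sqrt{pQ'\ln K}+\ln K\big)\le Cp\big(\sqrt{Q'Kt}+Kt\big).$$

The functions in the supremum are bounded by $|w|\le2pK$ and have variance at most $2p\le2p^2K$. By (T2), with probability at least $1-e^{-4t}$,

$$Z\le Cp\big(\sqrt{Q'Kt}+Kt\big)\le pQ'/16.$$

The last step uses (6) with $C_0$ large. On this event, (7) gives $\sum_i\langle w_i,\theta\rangle_+\ge(pQ'/16)\|\theta\|_*$ for all $\theta\in H$. The left side is the support function of the convex set $\{\sum_i\tau_iw_i:0\le\tau_i\le1\}$. This set therefore contains the ball of radius $pQ'/16\ge pQ/256$. ∎

**Lemma 5.** Let $\lambda$ be the maximum of $\|\sum_{k\in z}v_kv_k^\top\|_{\rm op}$ over the hubs $z$ of the district. We have $st\le pQ$ and $K\le e^t$, and there are at most $4^t$ hubs. Integrating the tail bound (T3) gives

$$\|\lambda\|_{L^{4t}}\le CpQ.\tag{8}$$

Let $F$ be any 1-Lipschitz seminorm on fields $\Lambda_b\to\mathbb R^K$. Put $\xi'_z=\sum_{k\in z}g_kv_k$, with independent standard Gaussians $g_k$. Symmetrization and Jensen's inequality give $\|F(\xi)\|_{L^{4t}}\le C\|F(\xi')\|_{L^{4t}}$.

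Given the labels, $\xi'$ is Gaussian with covariance at most $\lambda I$. Adding an independent Gaussian field turns it into a copy of $\sqrt\lambda\,G$, and by convexity this does not decrease the moments of $F$. By (8), (T1) and Markov's inequality, with probability at least $1-e^{-4t}$,

$$F(\xi)\le C\sqrt{pQ}\,\big(\mathbb EF(G)+\sqrt t\big).\tag{9}$$

Partition the classes into $\lceil K/s\rceil\le2/p$ groups of size at most $s$. For each group, apply (9) to the congestion of its coordinates. By Theorem 1 and $b\le t$, every group has a flow of Euclidean congestion at most $CY$, except with total probability $Ke^{-4t}$.

Together these form a flow with $|J_e|_\infty\le CY$ and $|J_e|\le CY\sqrt{2/p}$. Project it orthogonally onto $H$. This preserves the divergence, does not increase $|J_e|$, and at most doubles $|J_e|_\infty$. ∎

## Appendix C: Proof of Theorem 3

Fix a large absolute constant $C_3$. Set $\nu=\lceil C_3(h+\ln K)\rceil$, $\ell=2^\nu$ and $B=\ell^5$. Since $u\le\max\{h,h^{3/2}\}$, both $K$ and $qr^2$ are at most $\ell$. The hypothesis, with $c$ small, gives $M\ge\ell^{60}$.

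Divide the network into tiles of side $2\ell^6$. At the center of each tile, place a *window* of $\ell\times\ell$ blocks, each of side $B$. Index the blocks of a window by $\Lambda_\nu$, and let $\xi_z$ now be the sum of $v_k$ over the clients in block $z$. For an association $x$, put

$$D_m=\sum_kx_{km}v_k=sN_m(LD^m-U).$$

**Step 1: a cut inequality.** Each link $e$ meeting $\Lambda_\nu$ corresponds to a side of a block. Let $I_e$ be the set of clients whose cell center is within $\ell_\infty$ distance $r+1$ of that side. These clients lie in the tile, and $T_e=|I_e|$ satisfies $B\le T_e\le CqrB$.

Take $f$ admissible in the definition of $\Psi$. Regard it as a function of the edge nodes that is constant on blocks and zero outside the window. Let $m_k$ be the node in the cell of client $k$. Then

$$\langle\xi,f\rangle=\sum_m\langle D_m,f(m)\rangle+\sum_{k,m}x_{km}\langle v_k,f(m_k)-f(m)\rangle.$$

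If $x_{km}>0$, join $m_k$ to $m$ by a horizontal and then a vertical segment. This path crosses each side $e$ at most once, and only if $k\in I_e$. Since $|f|\le1$ everywhere,

$$\sum_{m\text{ in the window}}|D_m|\ge\langle\xi,f\rangle-\sum_e\sum_{k\in I_e}|\langle v_k,\nabla_ef\rangle|.\tag{10}$$

Consider the bounds

$$\Big\|\sum_{k\in I_e}v_kv_k^\top\Big\|_{\rm op}\le2pT_e,\qquad\sum_{k\in I_e}|v_{k,1}|\le3pT_e.\tag{11}$$

By Chebyshev's inequality, applied in Frobenius norm for the first, each fails with probability at most $K^2/T_e\le\ell^{-3}$. There are at most $4\ell^2$ sides, so (11) holds for all of them with probability at least $1-8/\ell$.

**Step 2: the case $h=u$.** The vectors $\xi_z/(\sigma B\sqrt q)$ satisfy the assumptions of Lemma 2 on $H$, with $d=K-1$. Indeed, $|v_k|^2=\sigma^2d$ is constant, so their fourth moment is at most $d^2+2d$. Since $\sigma^2d\ge pK/2$, with probability at least $1/20$ some admissible $f$ has

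$$\langle\xi,f\rangle\ge cB\sqrt{qpK\nu}.$$

Under (11), Cauchy–Schwarz bounds the last term of (10) by $\sqrt{2p}\max_eT_e\le CB\sqrt{qpKh}$.

**Step 3: the case $h=(su)^{2/3}$.** The first coordinates $\xi_{z,1}$ are independent centered binomials, with standard deviation $\sigma_1=B\sqrt{qp(1-p)}\ge\ell^4$. By (T4) and Markov's inequality, they can be coupled to a scalar Gaussian field so that $\sum_z|\xi_{z,1}-\sigma_1G_z|\le C\ell^2$ with probability at least $3/4$.

The scalar $\Psi$ is 1-Lipschitz, by (2) and $|A|\le|\partial A|^2$. As $\nu$ is large, Fact 1 and (T1) give $\Psi(G)\ge c\nu^{3/4}$ with probability at least $1/2$. So with probability at least $1/4$, some admissible $f$ supported in the first coordinate has

$$\langle\xi,f\rangle\ge cB\sqrt{qp}\,\nu^{3/4}.$$

Under (11), the last term of (10) is at most $3p\max_eT_e\le CB\sqrt{qp}\,h^{3/4}$.

**Step 4: summing over tiles.** The constants in Steps 2 and 3 do not depend on $C_3$. Take $C_3$ large. In either case, on an event of probability at least $1/40$, the right side of (10) is at least 1 for some $f$. This event depends only on the labels in the tile, and its conclusion holds for every association.

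There are $M/(4\ell^{12})$ tiles, and their events are independent. By Chebyshev's inequality, at least a fraction $1/80$ of the events occur, except with probability $C\ell^{12}/M$. Every association then satisfies

$$\sum_m\frac{N_m}N|LD^m-U|_1=\frac1{sqM}\sum_m|D_m|_1\ge c\ell^{-14}.$$

By (4), $|\overline{LD}-U|_1$ exceeds half of this bound with probability at most $C\ell^{29}/M$. The total failure probability is at most $M^{-1/2}$. Outside the failure events, (3) and Jensen's inequality give $JS^*\ge c\ell^{-28}\ge e^{-C(h+\ln K)}$. ∎

## Appendix D: Proof of Theorem 4

The lower bound follows from Theorem 3. For the upper bound, use the hubs and districts of Section 5.1, and attach all clients assigned to a hub to one of its nodes.

The hypotheses ensure $t\ge K^{5/3}\ln K\ge K$. They also give $2^j\le r\le h^2$, so $t+j\le n$ and $b=\lfloor t\rfloor$. Since $K$ divides $Q$, every $\xi_z$ lies in $H_{\mathbb Z}=H\cap\mathbb Z^K$. The constants in Steps 1 and 2 do not depend on $C_0$.

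**Step 1: an integer flow.** Start with the flow of Lemma 5. Add the flow that sends $\bar\xi$ from each hub down its column to the bottom row of the district. The added flow has Euclidean norm at most $2^b|\bar\xi|$ on each link. This quantity is a 1-Lipschitz seminorm with Gaussian mean at most $\sqrt K$. By (9), it is at most $CY$ except with probability $e^{-4t}$.

The divergence now equals $\xi_z$ off the bottom row. By integrality of network flows, each of the first $K-1$ coordinates can be rounded to adjacent integers without changing these divergences. Define the last coordinate so that the coordinate sum is zero. This changes each value by at most $2K\le2Y$ in Euclidean norm. We obtain an $H_{\mathbb Z}$-valued flow $J$ with $\|J_e\|\le CY$ and $\operatorname{div}J=\xi$ off the bottom row.

**Step 2: switches.** For $a<K$, let $y_a\in H_{\mathbb Z}$ have entry $1$ at class $a$, entry $-1$ at class $K$, and zeros elsewhere. A *switch* for $a$ is a set of reserve pairs with two subsets, "on" and "off", whose sums of $w$ differ by $y_a$. Put $R=\lceil\sqrt{K\ln(2K)}\rceil$. On each link we build $2R$ switches for every $a<K$, all disjoint.

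To build one switch, maintain an initially empty list of vectors whose subset sums are all distinct. Let $\mathcal D$ be the set of differences of two such sums. Inspect the next reserve vector $w$.

1. If $w-y_a\in\mathcal D$, the list together with $w$ is a switch. Begin the next switch with an empty list.
2. Otherwise, if $w\notin\mathcal D$, append $w$ to the list. The subset sums remain distinct.
3. Otherwise, discard $w$.

A list of length $i$ satisfies $2^i\le(2i+1)^K$, so $i\le CK\ln K$. All switches are therefore complete after at most $2KR\cdot CK\ln K\le Ct^{3/2}$ vectors have been retained.

Each inspected vector $w=\mathbf 1_S-\mathbf 1_{S'}$ is retained with conditional probability at least $p/2$. To see this, let $E=\{K\in S,\ a\notin S\}$ and $E'=\{a\in S,\ K\notin S\}$. Interchanging the two classes in $S$ maps $E$ bijectively to $E'$ and adds $y_a$ to $w$. Hence

$$\mathbb P(E,\ w\notin\mathcal D)+\mathbb P(E',\ w-y_a\in\mathcal D)=\mathbb P(E)=\frac{s(K-s)}{K(K-1)}\ge\frac p2.$$

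The two events on the left are disjoint, and $w$ is retained on both.

By (6), $pQ'/2\ge C_0t^{3/2}/32$. For large $C_0$, the Chernoff bound shows that all switches on the link are completed, except with probability $e^{-4t}$.

For each $a$, set $R$ switches on and $R$ off, and exchange the corresponding pairs. The surplus $y^0$ moved in this way involves at most $Ct^{3/2}$ pairs. Any set $I$ of clients in one hub satisfies $|\sum_{k\in I}v_k|\le\sqrt{|I|\lambda}$. By (8), $\lambda\le CpQ$ except with probability $e^{-4t}$, and then $\|y^0\|\le CY$ on every link.

**Step 3: exact realization.** For large $C_0$, (6) and Lemma 4 give $J_e-y^0=\sum_i\tau_iw_i$ over the main pairs. Choose a vertex solution, which has at most $K$ fractional values $\tau_i$. Round these independently to $\tau_i'\in\{0,1\}$ with mean $\tau_i$.

By Hoeffding's inequality, each coordinate of $\rho=\sum_i(\tau_i-\tau_i')w_i$ exceeds $R$ in absolute value with probability at most $2e^{-2R^2/K}<1/K$. So some rounding has $|\rho|_\infty\le R$. Moreover $\rho\in H_{\mathbb Z}$, so $\rho=\sum_{a<K}\rho_ay_a$. Changing the state of $|\rho_a|$ switches for each $a$ supplies exactly $\rho$. Thus $J_e$ is realized by exchanges of whole clients.

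By a union bound, the construction succeeds in a district with probability at least $1-2e^{-t}$. Every hub off its bottom row then has label distribution exactly $U$. The bottom row carries a fraction $2^{-b}$ of the load. By (3) and (4),

$$\mathbb E\,JS^*_{\rm un}\le2e^{-t}+2\cdot2^{-b}\le e^{-ch}.\qquad∎$$
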